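# Repeated normalized power priors stop learning in regular models unless mild discounting is ruled out

Claude

*Autonomous unpublished manuscript*

**Abstract.** A normalized power prior discounts historical data by a random power $\alpha$. When studies arrive in sequence, each posterior becomes the historical information for the next study. We determine the long-run behavior of this update when the same prior for $\alpha$ is used at every step. In the normal model with a flat initial prior, equal standard errors, and a beta prior for $\alpha$, the posterior is never worth more than a fixed number of studies, whatever the data. With a uniform prior for $\alpha$, any number of identical estimates is worth at most three. For independent and identically distributed studies, a beta prior prevents posterior concentration in every model whose initial prior is proper and gives mass to finite Kullback–Leibler divergences. Finally, for regular $d$-parameter models with a moment condition on the likelihood ratios, we characterize the priors that repair the problem. Complete pooling retains non-vanishing posterior probability under $(1-h)\delta_1+hH$ for some $h>0$ if and only if $\int (1-2/d-\alpha)_+^{-1}H(\mathrm d\alpha)<\infty$. Any prior mass on $[1-2/d,1)$ stops the posterior from concentrating at all.

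## 1 Introduction

A power prior carries historical data into a new analysis with reduced weight, by raising their likelihood to a power $\alpha\in[0,1]$ (Ibrahim and Chen, 2000). The normalized version gives $\alpha$ a prior of its own, usually a beta distribution $\mathrm{Be}(p,q)$, so that the data can decide how much is borrowed (Duan et al., 2006; Neuenschwander et al., 2009).

Pawel et al. (2023) found that, in the normal and binomial models, even perfect agreement between two arbitrarily large studies does not drive the posterior of $\alpha$ to one. They conjectured that the problem is more general, and suggested that it arises because two data sets are too few. Shen et al. (2026) extended the result to generalized linear models, and Lee et al. (2025) gave a related result for learning rates. These results concern a single update. They leave open what happens when compatible data sets keep arriving.

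Let $D_1,D_2,\dots$ be studies with likelihoods $L_1(\theta),L_2(\theta),\dots$, let $\pi_0$ be the initial prior, and let $G$ be the prior for $\alpha$. Write $f_t$ for the density, with respect to $\pi_0$, of the posterior after $t$ studies. Starting from $f_1=L_1/N_1$, the *repeated normalized power prior* is

$$
g_t(\theta)=\int\frac{f_t(\theta)^\alpha}{c_t(\alpha)}\,G(\mathrm d\alpha),\qquad
c_t(\alpha)=\int f_t^\alpha\,\mathrm d\pi_0,\qquad
f_{t+1}=\frac{L_{t+1}\,g_t}{N_{t+1}},\tag{1}
$$

where the $N_t$ are normalizing constants and $0^0=1$. The first step is the usual normalized power prior. For fixed $\alpha<1$, (1) is exponential forgetting (Kulhavý and Zarrop, 1993), which retains at most $1/(1-\alpha)$ studies. For random $\alpha$, it is the exact form of the hierarchical power prior that Masegosa et al. (2017) implement variationally for data streams.

The two-study result cannot simply be iterated. After one step the posterior is a mixture, and later studies may favor its narrowest components. Here, we show that under a beta prior this effect never suffices for the posterior to concentrate. It can suffice under a prior

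$$
G=(1-h)\,\delta_1+hH,\qquad 0<h\le1,\quad H\text{ a distribution on }[0,1),\tag{2}
$$

with small $h$. For regular models satisfying a moment condition, we find the exact condition on $H$.

The closest mathematical precedent concerns $H=\delta_0$. Then (1) is linear up to normalization, and it is the changepoint filter of Adams and MacKay (2007). If all likelihoods are also equal, it is the mutation–selection model of Kingman (1978), in which a point mass can emerge in three or more dimensions (Waxman and Peck, 1998). Yuan (2022) treats that model with random mutation probabilities. Our subject is partial discounting, for which the recursion is nonlinear and the constants $c_t(\alpha)$ depend on the whole past.

We begin with the normal model, where the bounds hold for every data sequence (Section 2). We then treat arbitrary models (Section 3), characterize complete pooling in regular models (Section 4), and close with a discussion (Section 5). For illustration we use the Fidaxomicin example of Pawel et al. (2023), where the historical log risk ratio is $0.16$ with standard error $0.06$.

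## 2 Normal model

Let study $t$ report an estimate $\hat\theta_t$ of a scalar $\theta$, with normal likelihood and known standard error $\sigma$. Take $\pi_0$ to be flat and $G=\mathrm{Be}(p,q)$. We measure the information in the posterior by its largest curvature,

$$
J_t=\sigma^2\sup_\theta\,(-\log f_t)''(\theta).
$$

Complete pooling gives $J_t=t$. In general, Taylor expansion at the mode shows that $f_t$ never exceeds the peak of a normal density with variance $\sigma^2/J_t$. In this sense the posterior is worth at most $J_t$ studies.

**Theorem 1.** *In this model the following hold.*

*(a) There is a constant $J$, depending only on $p$ and $q$, such that $J_t\le J$ for all $t$ and all sequences of estimates.*

*(b) If all estimates are equal, then $J_t\le\{(p+q+1/2)/q\}^2$. If moreover $p=q=1$, then $J_t\le3$ for all $t$ and $\liminf_t J_t\ge5/2$.*

For the proof, rescale so that $\sigma=1$. Differentiating (1) gives

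$$
(\log g_t)''=\mathrm E(\alpha\mid\theta)\,(\log f_t)''+\mathrm{Var}(\alpha\mid\theta)\,\{(\log f_t)'\}^2,\tag{3}
$$

where $\alpha$ given $\theta$ has law proportional to $f_t(\theta)^\alpha c_t(\alpha)^{-1}G(\mathrm d\alpha)$. The mean of this law increases with $f_t(\theta)$. Therefore

$$
J_{t+1}\le1+\bar\alpha_tJ_t,\tag{4}
$$

where $\bar\alpha_t$ is the mean of the law proportional to $v_t(\alpha)G(\mathrm d\alpha)$, with

$$
v_t(\alpha)=1\Big/\int(f_t/\max f_t)^\alpha\,\mathrm d\theta .
$$

The function $v_t$ is nondecreasing, and it is log-concave by Hölder's inequality.

### 2.1 Arbitrary estimates

We show by induction that, for a sufficiently large $J$, the density $f_t$ is smooth and positive and satisfies

$$
J_t\le J,\qquad f_t(\theta)\le e^{-(\theta-\hat\theta_t)^2/4}\quad\text{for }|\theta-\hat\theta_t|\ge J.\tag{5}
$$

This holds for $t=1$. Assume it for $t$, and translate so that $\hat\theta_t=0$. In this subsection $C$ and $C'$ depend only on $p$ and $q$, and $x\approx y$ means $J^{-C}\le x/y\le J^C$.

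Let $f_t$ attain its maximum $m$ at $\theta_0$. The curvature bound gives $f_t(\theta)\ge me^{-J(\theta-\theta_0)^2/2}$, so $m\le\sqrt J$. The tail bound puts at least half the mass in $[-J,J]$, so $m\ge1/(4J)$ and $|\theta_0|\le J$. It follows that $c_t(\alpha)\approx\alpha^{-1/2}$ and

$$
e^{-J^4(1+\theta^2)}\le f_t(\theta)\le e^2\sqrt J\,e^{-(1+\theta^2)/J^2}.
$$

For $y\ge0$, the integral $\int\alpha^{1/2}e^{-\alpha y}G(\mathrm d\alpha)$ lies between constant multiples of $(1+y)^{-p-1/2}$. Hence $g_t$, which is a smooth function of $f_t$, satisfies $g_t(\theta)\approx(1+\theta^2)^{-p-1/2}$.

Bound $N_{t+1}$ from below by integrating over $|\theta'-\hat\theta_{t+1}|\le1$, and use $1+\theta'^2\le2(1+\theta^2)\{1+(\theta-\theta')^2\}$. This gives

$$
f_{t+1}(\hat\theta_{t+1}+x)\le J^C(1+x^2)^{p+1/2}e^{-x^2/2},
$$

which implies the tail bound in (5) for large $J$.

For the curvature, we have $v_t(1/2)\approx v_t(1)$, so log-concavity gives $v_t(\alpha)\ge v_t(1)J^{-2C(1-\alpha)}$ for $\alpha\ge1/2$. With $z=1/\log J$, the function $v_t$ thus varies by a factor of at most $e^{2C}$ on $[1-z,1]$. Under the law defining $\bar\alpha_t$, the interval $[1-z/2,1]$ therefore has at most $C'$ times the probability of $[1-z,1-z/2)$. For large $J$ we conclude that

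$$
1-\bar\alpha_t\ge\frac{z}{2(1+C')}\ge\frac1J .
$$

Now (4) gives $J_{t+1}\le J$, proving (a).

### 2.2 Perfectly compatible estimates

Let all estimates be zero. Since $g_t$ is an increasing function of $f_t$, induction shows that $f_t(\theta)e^{\theta^2/2}$ is symmetric and nonincreasing in $|\theta|$. If $J_t\le J$, then

$$
e^{-J\theta^2/2}\le f_t(\theta)/f_t(0)\le e^{-\theta^2/2}.
$$

So $\bar\alpha_t$ is the mean of a $\mathrm{Be}(p+1/2,q)$ distribution reweighted by a function with values in $[1,\sqrt J]$. With $\mu=q/(p+q+1/2)$, this implies $1-\bar\alpha_t\ge\mu/\sqrt J$. By (4), the bound $J=\mu^{-2}$ passes from $t$ to $t+1$.

For $p=q=1$, take $J=3$. Under $\mathrm{Be}(3/2,1)$,

$$
\mathrm E(\tfrac23-\alpha)_+=\tfrac25(\tfrac23)^{5/2}>0.145,\qquad
\sqrt3\,\mathrm E(\alpha-\tfrac23)_+=\sqrt3\,\{\tfrac25(\tfrac23)^{5/2}-\tfrac1{15}\}<0.137.
$$

Hence $\bar\alpha_t\le2/3$, and (4) gives $J_{t+1}\le3$.

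For the lower bound, write $f_t(\theta)=f_t(0)e^{-V(\theta^2)}$. The function $V$ is concave, because powers, mixtures and products preserve log-convexity. Thus $\alpha^{1/2}/v_t(\alpha)=\int e^{-\alpha V(x^2/\alpha)}\mathrm dx$ is nonincreasing in $\alpha$, and so $\bar\alpha_t\ge3/5$. By (3), the curvature at zero satisfies (4) with equality. Its lower limit is therefore at least $1/(1-3/5)=5/2$. ∎

In the example, suppose that every trial reports exactly $0.16$ with standard error $0.06$. Since $f_t$ is symmetric and $J_t\le3$, its ratio to the normal density with the same center and variance $\sigma^2/3$ increases away from that center. Under a uniform prior for $\alpha$, the central 95% credible interval therefore always has half-width above $0.067$. Complete pooling of 100 such trials would give $0.012$.

## 3 Arbitrary models

From now on the studies are independent with a common density $L^*$, and $\pi_0$ is a probability measure on an arbitrary parameter space. The model densities $L(D\mid\theta)$ are jointly measurable and need not include $L^*$. Rescaling the likelihoods does not change $f_t$, so we set

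$$
L_t(\theta)=\frac{L(D_t\mid\theta)}{L^*(D_t)},\qquad
L_{j,t}=\prod_{i=j+1}^tL_i,\qquad
K(\theta)=-\mathrm E\log L_1(\theta).
$$

Thus $K$ is the Kullback–Leibler divergence of one study. We assume $\pi_0(K<\infty)>0$, which makes (1) almost surely well defined, and put $f_0=g_0=1$. Since $\mathrm EL_t(\theta)\le1$,

$$
\mathrm EN_t\le1,\qquad \mathrm E|\log L_{j,t}(\theta)|\le(t-j)K(\theta)+2.\tag{6}
$$

Below, $c$ and $C$ are positive constants that do not depend on $t$, and *tight* means bounded in probability uniformly in $t$.

For $G$ as in (2), the function $\chi(x)=\int x^{\alpha-1}G(\mathrm d\alpha)$ decreases strictly and continuously from $\infty$ to $1-h$ on $(0,\infty)$. Define

$$
I(G)=\int_0^\infty\pi_0\{K<\infty,\ (1-h)e^K<\chi(x)\}\,\mathrm dx .
$$

For $H=\delta_0$, comparing $I(G)$ with one amounts to the criterion of Kingman (1978) for the fitness function $e^{-K}$.

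**Theorem 2.** *Suppose that $I(G)>1$. For every $\varepsilon>0$ there is $\eta>0$ such that, for every $t$, the following holds with probability at least $1-\varepsilon$: every set with posterior probability at least $\varepsilon$ after $t$ studies has initial prior probability at least $\eta$.*

If $G$ has no atom at one, then $I(G)=\infty$. The theorem therefore covers every beta prior, in parametric and nonparametric models alike. Credible sets do not shrink, and the posterior cannot converge to a point mass that $\pi_0$ does not already charge. Since $\chi(x)\ge\min(1,1/x)$, the theorem also covers every $H$ when $h$ is close enough to one.

### 3.1 A lower bound on the marginal likelihood

By monotone convergence, $\int_{K\le\kappa}\chi^{-1}(\lambda e^K)\,\mathrm d\pi_0$ tends to $I(G)$ as $\kappa\uparrow\infty$ and $\lambda\downarrow1-h$. It is continuous in $\lambda$ and vanishes as $\lambda\to\infty$. We can thus fix $\kappa<\infty$ and $\lambda>1-h$ for which it equals one.

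On $\{K\le\kappa\}$, put

$$
\varphi=\chi^{-1}(\lambda e^K),\qquad
\gamma=\frac{\int\alpha\varphi^\alpha G(\mathrm d\alpha)}{\int\varphi^\alpha G(\mathrm d\alpha)},\qquad
y_t=\log(f_t/\varphi).
$$

The function $\varphi$ is bounded away from zero and infinity, so $\sup\gamma<1$. Jensen's inequality gives $c_t(\alpha)\le1$, and then

$$
g_t\ge\int\varphi^\alpha e^{\alpha y_t}G(\mathrm d\alpha)\ge\varphi\chi(\varphi)e^{\gamma y_t}=\lambda e^K\varphi\, e^{\gamma y_t}.
$$

With the centered variables $\xi_t=\log L_t+K$, this yields

$$
y_{t+1}\ge\gamma y_t+\xi_{t+1}-\log(N_{t+1}/\lambda).\tag{7}
$$

Let $\nu=\varphi\,\pi_0$ on $\{K\le\kappa\}$, which is a probability measure. Let $\nu'$ be the probability measure proportional to $\nu/(1-\gamma)$, and set $Y_t=\int y_t\,\mathrm d\nu'$. From $\int e^{y_t}\mathrm d\nu\le1$ we get $\int y_t\,\mathrm d\nu\le0$ and $Y_t\le C$.

By (6) and (7), for each $t$ the negative part of $y_t(\theta)$ has expectation bounded in $\theta$, and $\mathrm Ey_{t+1}\ge\gamma\,\mathrm Ey_t+\log\lambda$. Hence $\mathrm Ey_t(\theta)\ge-C$ uniformly in $t$ and $\theta$, and $\sup_t\mathrm E|Y_t|<\infty$. Since

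$$
c_t(\alpha)\ge c\int e^{\alpha y_t}\mathrm d\nu'\ge ce^{-|Y_t|},
$$

the variables $\sup_\alpha1/c_t(\alpha)$ are tight.

The choice of $\nu'$ ensures that $\int(1-\gamma)y_t\,\mathrm d\nu'\le0$. Integrating (7) against $\nu'$ therefore gives

$$
\log(N_{t+1}/\lambda)\ge Y_t-Y_{t+1}+\bar\xi_{t+1},
$$

where the $\bar\xi_t=\int\xi_t\,\mathrm d\nu'$ are independent and identically distributed with mean zero. Summing over $m$ steps,

$$
N_{t+1}\cdots N_{t+m}\ge\lambda^m\exp\Big(Y_t-C+\sum_{i=t+1}^{t+m}\bar\xi_i\Big).\tag{8}
$$

In particular, $1/N_t$ is tight.

### 3.2 Loss of old information

Fix $\lambda'\in(1-h,\lambda)$ and define

$$
F_{t,m}=\frac{\lambda'^{\,m}L_{t,t+m}\,f_t}{N_{t+1}\cdots N_{t+m}}.
$$

We have $\mathrm E\int L_{t,t+m}f_t\,\mathrm d\pi_0\le1$. By (8) and the law of large numbers, $\int F_{t,m}\,\mathrm d\pi_0\to0$ in probability as $m\to\infty$, uniformly in $t$. Choose $m$ so that this integral is below $\varepsilon/2$ with probability at least $1-\varepsilon/3$.

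Next choose $Q$, independent of $t$, so that with probability at least $1-\varepsilon/3$ we have $\sup_\alpha1/c_j(\alpha)\le Q$ and $1/N_{j+1}\le Q$ for all $t\le j<t+m$. Because $\int x^\alpha H(\mathrm d\alpha)=o(x)$ as $x\to\infty$, on this event

$$
g_j\le(1-h)f_j+Q\int f_j^\alpha H(\mathrm d\alpha)\le\lambda'f_j+C_Q .
$$

Iterating (1) gives

$$
f_{t+m}\le F_{t,m}+C_{m,Q}\sum_{j=t}^{t+m-1}L_{j,t+m}.
$$

The last term is almost surely $\pi_0$-integrable, and its law does not depend on $t$. So there is $\eta>0$ such that, with probability at least $1-\varepsilon/3$, its integral is below $\varepsilon/2$ over every set of prior probability less than $\eta$. This proves Theorem 2 for all times from $m$ onward. The finitely many earlier times are covered by decreasing $\eta$. ∎

## 4 Regular models

Theorem 2 shows that an atom at $\alpha=1$ is needed. We now determine when it is enough. Let $h<1$, and put

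$$
Z_t=\frac{N_1\cdots N_t}{(1-h)^{t-1}},\qquad \Phi_t=Z_tf_t,\qquad B_t=\int L_{0,t}\,\mathrm d\pi_0 .
$$

Then $\Phi_1=L_1$, and (1) becomes

$$
\Phi_{t+1}=L_{t+1}(\Phi_t+Z_te_t),\qquad
e_t=\frac h{1-h}\int\frac{f_t^\alpha}{c_t(\alpha)}H(\mathrm d\alpha).\tag{9}
$$

Unrolling (9) shows that $f_t$ contains the completely pooled posterior $L_{0,t}/B_t$ as a mixture component, with weight

$$
P_t=B_t/Z_t .
$$

We call $P_t$ the *posterior probability of complete pooling*. Indeed, (1) is the filter of the model that retains $\theta$ when $\alpha=1$ and otherwise redraws it from the discounted posterior. In that model, $P_t$ is the posterior probability that all $t-1$ powers equal one. The total variation distance between $f_t$ and the pooled posterior is at most $1-P_t$.

We call the model *regular of dimension $d$* if it satisfies the first two of the following conditions.

- **(R1)** $cx^{d/2}\le\pi_0(K\le x)\le Cx^{d/2}$ for $0<x\le1$.
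- **(R2)** For every $\ell\ge1$ and $0<x\le1$, there is a nonrandomized test of $L^*$ against $\{K>x\}$, based on $\ell$ studies, whose error probabilities are all at most $Ce^{-c\ell x}$.
- **(R3)** The variable $\Lambda_t=2\sup_\theta L_t/\inf_\theta L_t$ has finite moments of all orders. Suprema and infima over $\theta$ are essential with respect to $\pi_0$.

For example, take a correctly specified, minimal $d$-parameter exponential family. Let $\pi_0$ have compact support in the interior of the natural parameter space, with a bounded density that is bounded away from zero near the true value $\theta^*$. Then $K$ is comparable to $|\theta-\theta^*|^2$, which gives (R1). Chernoff bounds for the average sufficient statistic give (R2). Condition (R3) holds if that statistic has all exponential moments. With such priors, this covers normal means with known covariance, binomial and Poisson arms, and logistic regression with a fixed design of full rank.

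Define

$$
a=1-\frac2d,\qquad \Gamma(H)=\int\frac{H(\mathrm d\alpha)}{(a-\alpha)_+},
$$

with $1/0=\infty$.

**Theorem 3.** *Assume (R1) and (R2).*

*(a) If $H([a,1))>0$, the conclusion of Theorem 2 holds for every $h\in(0,1]$.*

*(b) If $\Gamma(H)=\infty$, then $P_t\to0$ in probability for every $h\in(0,1)$.*

*(c) If $\Gamma(H)<\infty$ and (R3) holds, then $1/P_t$ is tight for all sufficiently small $h>0$, and $\sup_t\mathrm E(1-P_t)\to0$ as $h\downarrow0$.*

A mixture of a point mass at one and a beta distribution thus fails in every dimension, however small the weight of the beta component. The option of halving the past information, $H=\delta_{1/2}$, is compatible with complete pooling exactly when $d>4$. The milder option $H=\delta_{0.9}$ requires $d>20$.

The proof uses the following bounds, shown in Appendix A. Write $\rho=\min(K,1)$ and $\|X\|_r=(\mathrm E|X|^r)^{1/r}$ for all $r>0$.

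**Lemma 1.** *Assume (R1) and (R2). For each $r\in(0,1)$ and $\beta>-d/2$ there is $C$ such that*

$$
\Big\|\int(\ell\rho)^\beta L_{0,\ell}\,\mathrm d\pi_0\Big\|_r\le C\ell^{-d/2}\qquad(\ell\ge1).
$$

*Moreover, $t^{d/2}B_t$ and its reciprocal are tight.*

### 4.1 Priors that prevent complete pooling

For (a) we may assume $h<1$. We have $\chi(x)\ge1-h+cx^{-2/d}$ for $x\ge1$. By (R1), the integrand of $I(G)$ is at least $c/x$ for large $x$. So $I(G)=\infty$, and Theorem 2 applies.

For (b), put $w_j=\int j^{-(1-\alpha)d/2}H(\mathrm d\alpha)$. We have $(1-\alpha)d/2=1+(a-\alpha)d/2$, and

$$
1/x\le\sum_{j\ge1}j^{-1-x}\le1+1/x\qquad(x>0),\tag{10}
$$

while the sum diverges for $x\le0$. Hence $\Gamma(H)=\infty$ implies $\sum_jw_j=\infty$.

Using $\Phi_j\ge L_{0,j}$, $Z_j\ge B_j$ and $c_j(\alpha)\le1$ in (9) gives

$$
\Phi_t\ge h\sum_{j=1}^{t-1}L_{j,t}\int B_j^{1-\alpha}L_{0,j}^\alpha\,H(\mathrm d\alpha).
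$$

Consider pairs $(j,\theta)$ with $1\le j<t$ and $K(\theta)\le1/t$. Call a pair *good* if $L_{0,j}(\theta)$, $L_{j,t}(\theta)$ and $j^{d/2}B_j$ are all at least $\eta$. Given $\varepsilon>0$, (6) and Lemma 1 provide $\eta>0$, independent of $t$, such that each pair is good with probability at least $1-\varepsilon$.

By Markov's inequality, with probability at least $1-2\varepsilon$ the good pairs carry at least half of the measure $w_j\pi_0(\mathrm d\theta)$ on these pairs. In that case

$$
Z_t\ge\tfrac12h\eta^2\,\pi_0(K\le1/t)\sum_{j<t}w_j\ge ch\eta^2t^{-d/2}\sum_{j<t}w_j .
$$

Since $t^{d/2}B_t$ is tight, $P_t\to0$ in probability.

### 4.2 Priors that permit complete pooling

Let $\Gamma(H)<\infty$. Then $d>2$, and $H$ is concentrated on $[0,a)$. Put $s=1-a=2/d$ and assume $h\le1/2$. Constants in this subsection and in Appendix B do not depend on $h$.

The first difficulty is that a small $c_t(\alpha)$ in (9) could cancel the small factor $h$. The next lemma, proved in Appendix B, excludes this. Define

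$$
U_{j,t}=\prod_{i=j+1}^t\Lambda_i^{a^{t-i}},\qquad U_t=U_{0,t}.
$$

These variables are at least one. By independence and Jensen's inequality, $\mathrm EU_{j,t}^k\le(\mathrm E\Lambda_1^k)^{1/s}$ for every $k>0$.

**Lemma 2.** *There are $b\in(0,a)$, $M>0$, and numbers $\delta=\delta(h)$ tending to zero as $h\downarrow0$, such that for all $t\ge1$ and $\omega\in(0,1]$,*

$$
e_t\le\delta\,U_t^{s^2M}\{W(\omega)f_t^a+\omega^{-a}\},\qquad
W(x)=x^{a-b}+\int x^{a-\alpha}H(\mathrm d\alpha).
$$

By (10) and $\Gamma(H)<\infty$, we have $\sum_nW(1/n)/n<\infty$.

Apply the lemma at time $j$ with $\omega=\omega_j(\theta)=\max\{\rho(\theta),1/j\}$, and put $A_j=U_j^{sM}Z_j$. Then (9) gives

$$
\Phi_{j+1}\le L_{j+1}\{\Phi_j+\delta\omega_j^{-a}A_j+\delta W(\omega_j)A_j^s\,\Phi_j^{1-s}\}.
$$

We solve this nonlinear inequality in the manner of Bihari (1956). For nonnegative $x,x',y,z$, concavity gives

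$$
(x+y+zx^{1-s})^s\le(x+y)^s+z,\qquad
(x+y)^s\le(x'+y)^s+(x^s-x'^s)_+ .
$$

Induction on $t$ with these two inequalities yields

$$
\Phi_t^s\le\Big(L_{0,t}+\delta\sum_{j=1}^{t-1}\omega_j^{-a}A_jL_{j,t}\Big)^s+\delta\sum_{j=1}^{t-1}W(\omega_j)(A_jL_{j,t})^s .
$$

Take $h$ so small that $\delta\le1$. Minkowski's inequality in $L^{1/s}(\pi_0)$, followed by subadditivity of $x^s$, gives

$$
Z_t^s\le B_t^s+\delta^s(S_t^s+T_t),\tag{11}
$$

where

$$
S_t=\sum_{j=1}^{t-1}A_j\int\omega_j^{-a}L_{j,t}\,\mathrm d\pi_0,\qquad
T_t=\sum_{j=1}^{t-1}\Big(A_j\int W(\omega_j)^{1/s}L_{j,t}\,\mathrm d\pi_0\Big)^s .
$$

We bound these sums through moments of order below one, a device used for pinning models by Derrida et al. (2009). Since $d/2-a-1=(d-2)^2/(2d)>0$, we can fix $r<1$ with $r(d/2-a)>1$. In particular $r>s$. Put

$$
z_t=\max_{1\le j\le t}\,j^{d/2}\,\|U_j^MZ_j\|_r,\qquad z_0=0 .
$$

For $j<t$ we have $U_t\le U_j^aU_{j,t}$, and therefore

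$$
U_t^MA_j\le(U_j^MZ_j)\,U_{j,t}^M .
$$

The factor in parentheses is independent of $(U_{j,t},L_{j,t})$.

Write $\ell=t-j$ and $n=\min(j,\ell)$. Then

$$
\omega_j^{-a}\le n^a\{1+(\ell\rho)^{-a}\},\qquad W(\omega_j)\le(1+\ell\rho)\,W(1/n).
$$

The second bound holds because $\omega_j\le(1+\ell\rho)/n$ and all exponents in $W$ lie in $(0,1)$. Apply Lemma 1 with a moment order between $r$ and one, and use Hölder's inequality to absorb $U_{j,t}^M$. This gives

$$
\Big\|U_{j,t}^M\!\int\omega_j^{-a}L_{j,t}\,\mathrm d\pi_0\Big\|_r\le\frac{Cn^a}{\ell^{d/2}},\qquad
\Big\|U_{j,t}^M\!\int W(\omega_j)^{1/s}L_{j,t}\,\mathrm d\pi_0\Big\|_r^s\le\frac{CW(1/n)}{\ell}.
$$

We have $j\ell\ge nt/2$, and each value of $n$ occurs for at most two values of $j$. Subadditivity of $x^r$ for $S_t$, and Minkowski's inequality of order $r/s$ for $T_t$, now yield

$$
\|U_t^MS_t\|_r^r\le Cz_{t-1}^r\,t^{-rd/2}\sum_{n\ge1}n^{-r(d/2-a)},\qquad
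\|U_t^{sM}T_t\|_{r/s}\le\frac{Cz_{t-1}^s}{t}\sum_{n\ge1}\frac{W(1/n)}n .
$$

Both series converge, so

$$
t\,\|U_t^{sM}(S_t^s+T_t)\|_{r/s}\le C_2\,z_{t-1}^s .\tag{12}
$$

Lemma 1 and Hölder's inequality also give $t\|U_t^MB_t\|_r^s\le C_1$. Multiplying (11) by $U_t^{sM}$ and taking norms of order $r/s$, we obtain

$$
t\,\|U_t^MZ_t\|_r^s\le C_1+C_2\delta^sz_{t-1}^s .
$$

If $C_2\delta^s\le1/2$, induction shows that $z_t^s\le2C_1$ for all $t$. Then (11) and (12) give

$$
\sup_t\,\|t(Z_t^s-B_t^s)\|_{r/s}\le2C_1C_2\,\delta^s .
$$

Finally,

$$
P_t^{-s}-1=\frac{t(Z_t^s-B_t^s)}{(t^{d/2}B_t)^s}.
$$

The denominator does not depend on $h$, and its reciprocal is tight by Lemma 1. Hence $1/P_t$ is tight, and $P_t\to1$ in probability as $h\downarrow0$, uniformly in $t$. This proves (c). ∎

## 5 Discussion

Under repeated updating with a fixed beta prior, more data sets do not remove the discounting found by Pawel et al. (2023). With two studies it is a moderate loss of precision, but over many studies it prevents the posterior from concentrating. In regular models, a fixed prior can avoid this only if it has an atom at one and no mass on $[1-2/d,1)$. For one or two parameters, this leaves only $\alpha\equiv1$.

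The empirical Bayes choice of $\alpha$ (Gravestock and Held, 2017) permits complete pooling of two studies, but it does not solve the repeated problem in the setting of Section 2. Let the estimates be independent and normal with a common mean. Whenever a new estimate is at least $\sqrt2\sigma$ from the current posterior mean, the fitted prior variance is at least $\sigma^2$, so $J_{t+1}\le2$. This has conditional probability at least $\Pr(\chi_1^2\ge2)>0.15$. Since $J_t$ grows by at most one per study, $\Pr(J_t>k+1)\le0.85^k$ for all $t$ and $k$.

Our results concern the exact recursion (1) with a fixed $G$. They do not cover variational approximations, priors that change over time, or a joint reanalysis of all raw data sets. Theorem 3(c) needs small $h$ and condition (R3), which in our examples restricts the initial prior to a compact set. We have not determined the behavior for intermediate $h$. When $H$ is concentrated on $[0,a)$ and $\Gamma(H)=\infty$, Theorem 3 shows that $P_t\to0$ but does not decide whether part of the posterior still concentrates.

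The threshold $1-2/d$ has an informal explanation. After $t$ studies the pooled posterior is a spike of height about $t^{d/2}$ on a set of volume about $t^{-d/2}$. Raising it to the power $\alpha$ leaves mass of order $t^{-(1-\alpha)d/2}$, while the diffuse part of the mixture keeps $c_t(\alpha)$ away from zero. Later studies can refute the diffuse part, but they can hardly distinguish a discounted copy of the spike from the original. These copies accumulate, and their total weight is finite exactly when $(1-\alpha)d>2$.

## Appendix A: Marginal likelihood bounds

We prove Lemma 1 by testing on shells, as in Ghosal et al. (2000). By (R1), $\pi_0(\rho\le x)\le Cx^{d/2}$ for all $x>0$. For an integer $k$, let $X_k$ be the integral of $(\ell\rho)^\beta L_{0,\ell}$ over $\{2^k<\ell\rho\le2^{k+1}\}$. The integral of $(\ell\rho)^\beta$ over this shell, and hence $\mathrm EX_k$, is at most

$$
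\mu_k=C2^{k(\beta+d/2)}\ell^{-d/2}.
$$

For $k<0$, use $\mathrm EX_k^r\le\mu_k^r$. For $k\ge0$, the shell is empty unless $2^k<\ell$. In that case let $\psi$ be the test in (R2) for $x=2^k/\ell$. The inequalities of Hölder and Jensen give

$$
\mathrm EX_k^r\le(\mathrm EX_k)^r(\mathrm E\psi)^{1-r}+\{\mathrm E[X_k(1-\psi)]\}^r\le C\mu_k^r\,e^{-c2^k}.
$$

Summing over $k$, with subadditivity of $x^r$, proves the moment bound. The case $\beta=0$ shows that $t^{d/2}B_t$ is tight.

For the reciprocal, let $\nu_t$ be $\pi_0$ conditioned on $\{K\le1/t\}$. By (R1) and Jensen's inequality,

$$
B_t\ge ct^{-d/2}\exp\int\log L_{0,t}\,\mathrm d\nu_t .
$$

By (6), the exponent has expected absolute value at most three. ∎

## Appendix B: Normalizing constants

We prove Lemma 2. Put $R_t=\int c_t(\alpha)^{-1}H(\mathrm d\alpha)\ge1$ and $m_t=\inf f_t\le1$. Since $N_{j+1}\le\sup L_{j+1}$, we have $f_{j+1}\ge2g_j/\Lambda_{j+1}$. Combining this with $g_j\ge f_j/2$ and with $g_j\ge hR_jm_j^a$ gives, respectively,

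$$
R_{j+1}\le\Lambda_{j+1}R_j,\qquad m_{j+1}\ge hR_jm_j^a/\Lambda_{j+1}.
$$

Fix $t$ and let $u=\min(hR_t,1)$. For $0\le j<t$, these inequalities imply

$$
\log m_{j+1}\ge a\log m_j+\log u-2\sum_{i=j+1}^t\log\Lambda_i .
$$

Iterating from $m_0=1$ gives $m_t^s\ge uU_t^{-2}$. Also $c_t(\alpha)\ge m_t^a$ for $\alpha\le a$, so

$$
R_t\le m_t^{-a}\le(U_t^2/u)^{a/s}.
$$

If $u=hR_t$, this rearranges to $R_t\le(U_t^2/h)^a$. If $u=1$, it reads $R_t\le U_t^{ad}$. In both cases,

$$
R_t\le h^{-a}U_t^d .\tag{13}
$$

Near $a$ we need a bound for each $\alpha$ separately. Choose $b\in(0,a)$ so close to $a$ that $\tau=a(1-b)/\{b(1-a)\}>1$ satisfies $\tau a<1$. The function $x(\alpha)=-\log c_t(\alpha)$ is concave and vanishes at zero and one. So $x(\alpha)/\alpha$ is nonincreasing and $x(\alpha)/(1-\alpha)$ is nondecreasing, which gives $x(\alpha)\le\tau x(\alpha')$ for all $\alpha,\alpha'\in[b,a]$.

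If $H([b,a))>0$, it follows that $1/c_t(\alpha)\le\{R_t/H([b,a))\}^\tau$ on $[b,a]$. Otherwise this interval contributes nothing to integrals against $H$. Splitting at $b$, we obtain for $\omega\in(0,1]$

$$
\int\frac{\omega^{a-\alpha}}{c_t(\alpha)}H(\mathrm d\alpha)\le CR_t^\tau\,W(\omega).
$$

For $\alpha\le a$ we have $f_t^\alpha\le\omega^{a-\alpha}f_t^a+\omega^{-a}$, as is seen by distinguishing whether $f_t\ge1/\omega$. Hence

$$
e_t\le ChR_t^\tau\{W(\omega)f_t^a+\omega^{-a}\}.
$$

By (13), the lemma holds with $\delta=Ch^{1-\tau a}$ and $M=\tau d/s^2$. ∎
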